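# How Many Times Can a Sketch Be Downdated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch $SA$ of a tall matrix is cheap to maintain when $A$ loses a row or gains a column. Algorithms choose these changes by looking at the sketch, so the usual guarantees do not apply. We determine the cost of this feedback. For a complex Gaussian sketch, $n$ adaptively chosen columns and $T$ adaptively deleted rows, distortion $\epsilon$ is achieved with
$$s=(1+o(1))\,\frac{n\log(T/n)}{\epsilon-\log(1+\epsilon)}\qquad(n\to\infty,\ T/n\to\infty)$$
rows, and the constant is optimal. The number of rows and the conditioning of $A$ play no role. For the AAA algorithm, we prove that one Gaussian sketch with $2n$ rows serves all $n$ iterations. Gaussianity matters: for every $s\ge3$ there are data on which AAA defeats a reused SRFT, sign or sparse sketch at its fourth iteration.

**Keywords:** adaptivity, downdating, null space, rational approximation, sketching

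## 1 Introduction

Total least squares and the AAA algorithm for rational approximation [16] both need trailing right singular vectors of a tall matrix $A\in\mathbb C^{m\times n}$. These can be approximated by those of $SA$, where $S$ is random with $s\ll m$ rows [11, 17]. Park and Nakatsukasa [17] proposed keeping the same $S$ when $A$ loses a row or gains a column, and obtained large speedups for AAA in this way.

In AAA, however, the row to be removed is determined by the previous sketched solution. The same happens when one repeatedly fits a model and discards the worst outlier. The matrix then depends on $S$. In this work we ask how many such downdates a sketch can withstand.

For a Gaussian sketch at fixed distortion, the answer is exponential in $s/n$. For a subsampled randomized Fourier transform (SRFT), it is at most linear in $s$.

### 1.1 Existing work and contribution

Reuse is justified in [17] by a union bound over the possible choices. There can be about $m^T$ sequences of $T$ downdates, so this argument needs $s\gtrsim n+T\log m$. For Gaussian sketches, the conditioning argument familiar from matrix–vector query lower bounds [19] improves this to $s\gtrsim n+T$. Neither argument covers AAA with the recommended size $s=2n$. The recent guarantees in [8, 9] concern a matrix fixed in advance.

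General adaptive queries break linear sketches after polynomially many steps [12, 5]. The usual remedy is to keep many independent copies; see [20]. The closest positive results we know concern adaptively *inserted* rows in ensemble sampling [13, 14]. There $O(n\log T)$ rows suffice, because bounded rows and a ridge term limit the growth of the Gram matrix. We have no such control: a single downdate can change the conditioning arbitrarily, and the columns are adaptive too.

Our contributions are the following.

1. We replace $n+T$ by $n\log(e+T/n)$ (Theorem 3.1). This is optimal in order for all $n\ge2$ and $T$, and asymptotically optimal in the constant (Theorem 3.2).
2. We prove a residual bound for AAA with one Gaussian sketch of size $2n$ (Theorem 4.1).
3. We show that no such bound, uniform in $m$, holds for the standard discrete sketches (Theorem 4.2). A two-stage sketch recovers the complexity stated in [17] (Corollary 4.1).

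The upper bound uses the method of mixtures, as in [1], applied to the likelihood ratio of the spiked covariance model [18]. The main new ingredient is one mixing distribution that works for every subspace and every set of deleted rows (Lemma 3.2). It uses the sparsification theorem of [3], and a random subset that avoids the deletions, an idea also found in fault-tolerant spanners [7].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, and $S(:,I)$ for the columns of $S$ indexed by $I$. A *standard Gaussian* has independent circular complex normal entries with $\mathbb E|g|^2=1$. A *Gaussian sketch* is $S=Z/\sqrt s$ with $Z\in\mathbb C^{s\times m}$ standard Gaussian. We put
$$\psi(\epsilon)=\epsilon-\log(1+\epsilon),\qquad L=\log(e+T/n).$$
The letters $C,C_0,C_1$ denote absolute constants. Arithmetic is exact.

## 2 Problem statement and the algorithm

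Start from a matrix $A_0$ with $m$ rows and no columns, and the set $J_0=\emptyset$ of deleted rows. Each step performs one of two operations.

- **Column update.** Append a column $c$ that vanishes on $J_t$, and append $Sc$ to the sketch.
- **Row downdate.** Add an index $j\notin J_t$ to $J_t$, set row $j$ to zero, and subtract $(Se_j)A_t(j,:)$ from the sketch.

The sequence is *adaptive* if each operation is a measurable function of the vectors $Sc$ and $Se_j$ computed so far, and of randomness independent of $S$. Let $U_t$ be an orthonormal basis of $\operatorname{range}(A_t)$. The *distortion* at time $t$ is
$$\epsilon_t=\|(SU_t)^*(SU_t)-I\|.$$

**Problem 2.1 (Adaptive downdating).** Find the least $s$ such that every adaptive sequence with at most $n$ column updates and $T$ row downdates satisfies $\max_t\epsilon_t\le\epsilon$ with high probability.

A fixed initial matrix is loaded by column updates. Removing a column only shrinks the range, so this is covered if $n$ counts all columns ever added.

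Everything observed by time $t$ is determined by the independent randomness and the restriction of $Z$ to the orthogonal sum
$$\mathcal W_t=\operatorname{range}(A_t)\oplus\operatorname{span}\{e_j:j\in J_t\}.$$
Let $\mathcal F_t$ be the $\sigma$-algebra of this history. The next lemma is the conditioning argument mentioned above.

**Lemma 2.1.** *Let $S$ be a Gaussian sketch. At each step, either $\mathcal W_{t+1}=\mathcal W_t$ and $\operatorname{range}(A_{t+1})\subseteq\operatorname{range}(A_t)$, or there is an $\mathcal F_t$-measurable unit vector $f\perp\mathcal W_t$ with*
$$\mathcal W_{t+1}=\mathcal W_t\oplus\operatorname{span}(f),\qquad \operatorname{range}(A_{t+1})\subseteq\operatorname{range}(A_t)\oplus\operatorname{span}(f).$$
*In the second case $Zf$ is standard Gaussian conditionally on $\mathcal F_t$.*

*Proof.* Let $w=c$ or $w=e_j$, according to the operation. Then $\mathcal W_{t+1}=\mathcal W_t+\operatorname{span}(w)$ and $\operatorname{range}(A_{t+1})\subseteq\operatorname{range}(A_t)+\operatorname{span}(w)$. Since $w$ vanishes on $J_t$, its component orthogonal to $\operatorname{range}(A_t)$ is orthogonal to $\mathcal W_t$. If this component is nonzero, normalize it to get $f$.

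Suppose inductively that, given $\mathcal F_t$, the restriction of $Z$ to $\mathcal W_t^\perp$ is standard Gaussian. By unitary invariance, $Zf$ and the restriction to $\mathcal W_{t+1}^\perp$ are conditionally independent and standard Gaussian. This completes the induction. ∎

## 3 Accuracy of the sketch under adaptive downdating

The space $\mathcal W_t$ can have dimension $n+T\gg s$, so the user may know many vectors in the kernel of $S$. We show that deleting rows cannot steer the range towards them.

### 3.1 Upper bound

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$. For $z\in\mathbb C^s$ and $b\ge0$, define
$$\varphi_\pm(z,b)=(1\pm b)^{-s}\exp\Big(\pm\frac{\|z\|^2}{1\pm b}\Big),$$
with $\varphi_-=0$ for $b\ge1$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal W_t$.

**Lemma 3.1.** *For fixed $y\in\mathbb C^m$, the processes $\varphi_\pm(Z\Pi_ty,\|\Pi_ty\|^2)$ are nonnegative supermartingales starting at $1$.*

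*Proof.* By Lemma 2.1, a step changes the arguments from $(z,b)$ to $(z+\sigma g,\,b+|\sigma|^2)$. Here $\sigma$ is $f^*y$ or $0$, and $g$ is conditionally standard Gaussian. For $\theta|\sigma|^2<1$,
$$\mathbb E\,e^{\theta\|z+\sigma g\|^2}=(1-\theta|\sigma|^2)^{-s}\exp\frac{\theta\|z\|^2}{1-\theta|\sigma|^2}.$$
Taking $\theta=\pm1/(1\pm(b+|\sigma|^2))$ gives $\mathbb E\,\varphi_\pm(z+\sigma g,b+|\sigma|^2)=\varphi_\pm(z,b)$. The only exception is the minus sign with $b+|\sigma|^2\ge1$, where the left side is zero. ∎

If $y$ vanishes on $J_t$, then $\Pi_ty=U_tU_t^*y$. We therefore want to guess in advance a vector $y$ that avoids the deleted rows and projects close to the worst direction in the range. The vector $y$ itself may be far from the range.

We need the theorem of Batson, Spielman and Srivastava [3]; see [2] for complex vectors. If $B=\sum_ju_ju_j^*$ has rank at most $n$ and $d>1$, there are weights $w_j\ge0$, at most $\lceil dn\rceil$ of them nonzero, such that
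$$\Big(\frac{\sqrt d-1}{\sqrt d+1}\Big)^2B\preceq\sum_jw_ju_ju_j^*\preceq B.\tag{1}$$

**Lemma 3.2.** *Given $m,n,T$ and $0<\gamma\le1$, there is a random vector $y\in\mathbb C^m$ with the following property. Let $|J|\le T$, let $U$ have $r\le n$ orthonormal columns that vanish on $J$, and let $v\in\mathbb C^r$ be a unit vector. Then*
$$\mathbb P\big(y\text{ vanishes on }J,\ \|U^*y-v\|\le\gamma\big)\ge\exp\big(-(n+1)L-C_0\,n\log(2L/\gamma)\big).$$

*Proof.* Let $p=e^{-L}$, and let $k$ be the least integer with $2^k\ge32/(\gamma^2p)$. Draw independent variables $\tau_1,\dots,\tau_m$ that equal

- $0$ with probability $1-p$;
- $2^k$ with probability $p/2$;
- each of $1,2,4,\dots,2^{k-1}$ with probability $p/(2k)$.

Put $y_j=Ln^{-1/2}\sqrt{\tau_j}\,g_j$, where $g$ is an independent standard Gaussian vector.

Write $u_j=U^*e_j$ and $\ell_j=\|u_j\|^2$, so that $\sum u_ju_j^*=I$ and $\sum\ell_j\le n$. Call $j$ *heavy* if $\ell_j\ge2^{-k}$, and *light* if $0<\ell_j<2^{-k}$. Neither kind lies in $J$.

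*Heavy rows.* Apply (1) to $B=\sum_{\rm heavy}u_ju_j^*$ with $d=1+1/L$. The support $F$ of the weights has size at most $\min(2n,\,n+1+n/L)$, and the constant on the left of (1) is at least $(6L)^{-2}$. Since $B\preceq I$, we have $w_j\le1/\ell_j\le2^k$.

For $j\in F$, let $\bar\tau_j\le2^k$ be the least power of two that is at least $\max(w_j,1)$. Then
$$\sum_{F}\bar\tau_ju_ju_j^*\succeq(6L)^{-2}B,\qquad\sum_F\bar\tau_j\ell_j\le4n.$$
By the first inequality, the minimum-norm solution of $\sum_F\sqrt{\bar\tau_j}\,\xi_ju_j=Bv$ satisfies $\sum_F|\xi_j|^2\le36L^2v^*Bv\le36L^2$.

Condition on $\tau_j=\bar\tau_j$ for $j\in F$ and $\tau_j=0$ for $j\in J$. As $pT\le n$ and $p\le1/e$, this event has probability at least
$$(p/2k)^{|F|}(1-p)^T\ge(p/2k)^{|F|}e^{-2n}.\tag{2}$$

*Light rows.* Let $\chi_j=(2/p)\mathbf 1\{\tau_j=2^k\}$ and $x_0=Bv+\sum_{\rm light}\chi_ju_ju_j^*v$. For light $j$ we have $\mathbb E\chi_j=1$ and $\mathbb E\chi_j^2=2/p$. Since $\sum|u_j^*v|^2=1$,
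$$\mathbb E\|x_0-v\|^2\le\frac{2^{1-k}}p\le\frac{\gamma^2}{16},\qquad
\mathbb E\sum_{\rm light}2^{-k}\chi_j^2|u_j^*v|^2\le1,\qquad
\mathbb E\sum_{j\notin F}\tau_j\ell_j\le p2^kn\le\frac{64n}{\gamma^2}.$$
By Markov's inequality, with probability at least $1/4$ all three quantities are at most four times these bounds. Fix such a $\tau$ and put $N=U^*\operatorname{diag}(\sqrt{\tau_j})$. Then
$$\|x_0-v\|\le\gamma/2,\qquad x_0=N\xi\ \text{ for some }\|\xi\|^2\le40L^2,\qquad\|N\|_F^2\le260n/\gamma^2.$$

*The Gaussian factor.* We have $U^*y=Ln^{-1/2}Ng$. It suffices that $g\in g_0+D$, where
$$g_0=\sqrt n\,\xi/L,\qquad D=\{g:Ln^{-1/2}\|Ng\|\le\gamma/2\}.$$
Since $D$ is symmetric,
$$\mathbb P(g\in g_0+D)=e^{-\|g_0\|^2}\,\mathbb E\big[\mathbf 1_D(g)\cosh(2\operatorname{Re}g_0^*g)\big]\ge e^{-40n}\,\mathbb P(g\in D).$$
Put $\theta=\gamma^4/(1040L^2)$. If the $r$ coordinates of $g$ along the right singular vectors of $N$ have squared modulus at most $\theta$, then $g\in D$. Hence $\mathbb P(g\in D)\ge(\theta/2)^n$.

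The required probability is thus at least (2) times $\frac14e^{-40n}(\theta/2)^n$. The lemma follows from $|F|L\le(n+1)L+n$, $|F|\le2n$ and $k=O(L/\gamma)$. ∎

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$, and let $S$ be a Gaussian sketch with*
$$s\ \ge\ \frac{(n+1)L+Cn\log(2L)+2\log(2/\delta)}{\epsilon-\log(1+\epsilon)}.\tag{3}$$
*For any adaptive sequence with at most $n$ column updates and $T$ row downdates, $\max_t\epsilon_t\le\epsilon$ with failure probability at most $\delta$.*

*Proof.* Put $\gamma=1/(16L)$ and $a=(1-2\gamma)\epsilon$. Take $y$ from Lemma 3.2, independent of everything else, and define
$$\Psi_t^\pm=\mathbb E_y\,\varphi_\pm\big(\sqrt a\,Z\Pi_ty,\ a\|\Pi_ty\|^2\big).$$
By Lemma 3.1 and Ville's inequality, both processes stay below $2/\delta$ with probability at least $1-\delta$. We show that $\epsilon_t>\epsilon$ forces one of them to reach this level.

Let $H=(SU_t)^*(SU_t)-I$ have the eigenvalue $\pm\epsilon_t$, with unit eigenvector $v$. We use this sign below. Consider any $y$ that vanishes on $J_t$ and for which $x=U_t^*y$ satisfies $\|x-v\|\le\gamma$. Put
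$$\mu=\|SU_tx\|^2/\|x\|^2,\qquad b=a\|x\|^2.$$
The sine of the angle between $x$ and $v$ is at most $\gamma$, and $\|H\|=\epsilon_t$. Therefore
$$\pm(\mu-1)\ge(1-2\gamma^2)\epsilon\ge a(1+\gamma)^2\ge b\ge(1-4\gamma)\epsilon.$$
Since $\Pi_ty=U_tx$, the integrand of $\Psi_t^\pm$ satisfies
$$\frac1s\log\varphi_\pm=\pm\frac{b\mu}{1\pm b}-\log(1\pm b)\ge\pm b-\log(1\pm b)\ge\psi(b)\ge(1-8\gamma)\psi(\epsilon).$$
The last step uses that $\psi(b)/b^2=\int_0^1u(1+ub)^{-1}du$ is decreasing.

Lemma 3.2 holds for every $(J,U,v)$, so it applies to the realized triple. It gives
$$\log\Psi_t^\pm\ge\Big(1-\frac1{2L}\Big)s\psi(\epsilon)-(n+1)L-C_1n\log(2L).$$
Since $(1-\frac1{2L})^{-1}\le1+\frac1L\le2$, condition (3) with $C$ large makes this at least $\log(2/\delta)$. ∎

### 3.1.1 A priori bound

**Corollary 3.1.** *Let $W_t$ and $\tilde W_t$ hold the $k$ trailing right singular vectors of $A_t$ and $SA_t$. Under (3), with failure probability at most $\delta$,*
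$$\|A_t\tilde W_t\|_F^2\le\frac{1+\epsilon}{1-\epsilon}\,\|A_tW_t\|_F^2\qquad\text{for all }t\text{ and }k.$$

*Proof.* As in [17],
$$(1-\epsilon)\|A_t\tilde W_t\|_F^2\le\|SA_t\tilde W_t\|_F^2\le\|SA_tW_t\|_F^2\le(1+\epsilon)\|A_tW_t\|_F^2.\qquad∎$$

**Remark 3.1.** For real data and a real Gaussian sketch, take $g$ real in Lemma 3.2 and replace $\varphi_\pm$ by its square root. The same proof gives Theorem 3.1 with the right side of (3) doubled. A real sketch of complex data is covered by applying this to $[\operatorname{Re}A_t,\operatorname{Im}A_t]$, which has at most $2n$ columns.

### 3.2 Lower bound

**Theorem 3.2.** *Let $S$ be a Gaussian sketch and $n\ge2$. There are a fixed matrix with $n$ columns and at most $n+T$ rows, and an adaptive rule for at most $T$ downdates, such that the final distortion exceeds $\epsilon$:*

*(a) with probability at least $1/7$, if $\epsilon\le1/2$ and $s\le nL/(60\epsilon^2)$;*

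*(b) with probability tending to $1$, if $\epsilon,\eta\in(0,1)$ are fixed, $n\to\infty$, $T/n\to\infty$ and $s\le(1-\eta)nL/\psi(\epsilon)$.*

*Proof.* Let $K=\lfloor T/n\rfloor+1$. Give the columns disjoint supports of size $K$, with entries $1,\rho,\dots,\rho^{K-1}$. As $\rho\to0$, each normalized column tends to the coordinate vector of its first surviving row.

The limit is the following game. For $j=1,\dots,n$, we inspect up to $K$ independent standard Gaussian vectors in turn and keep the last one inspected, $g_j$. Then $SU=[g_1,\dots,g_n]/\sqrt s$. We stop at the first vector $g$ with $|u^*g|^2>\theta$, where the unit vector $u$ is determined by $g_1,\dots,g_{j-1}$. Call $j$ a *success* if there is such a vector. Each trial passes with probability $e^{-\theta}$.

Ties have probability zero, so the outcome of this rule for $\rho>0$ converges almost surely to that of the game. By Fatou's lemma it suffices to analyze the game and then take $\rho$ small.

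(a) Keep the first candidate for $g_1$. Take $u=g_1/\|g_1\|$ and $\theta=1+\log K\ge L/2$. Each $j\ge2$ succeeds with probability at least $1-e^{-1/e}>0.3$. So with probability greater than $1/6$ there are at least $0.15(n-1)$ successes.

If the distortion were then at most $\epsilon$, we would have $\|g_1\|^2\ge s/2$. The first column of the Gram matrix would give
$$\epsilon^2\ge\sum_{j\ge2}\frac{|g_j^*g_1|^2}{s^2}\ge\frac{0.15(n-1)L}{4s}>\frac{nL}{60s},$$
a contradiction.

(b) We may assume $s\ge n$, since otherwise the distortion is at least $1$. Let $\mu_j$ be the largest eigenvalue of $M_j=s^{-1}\sum_{i\le j}g_ig_i^*$. Keep the first candidate for $g_1$. For $j\ge2$, let $u$ be the top eigenvector of $M_{j-1}$, and let $\theta=\log K-\log\log K=(1-o(1))L$. Each $j$ succeeds with probability at least $1-1/K$.

Put $q_j=|u^*g_j|^2/s$ and $\nu_j=\|g_j\|^2/s-q_j$. The rule does not look at the component orthogonal to $u$, so $s\nu_j\sim\operatorname{Gamma}(s-1)$. Let $\omega=n^{-1/3}$. With probability tending to $1$, there are $(1-o(1))n$ successes, and $\mu_1$ and all $\nu_j$ lie within $\omega$ of $1$.

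We have $M_j\succeq\mu_{j-1}uu^*+g_jg_j^*/s$. The two nonzero eigenvalues of the right side have sum $\mu_{j-1}+\nu_j+q_j$ and product $\mu_{j-1}\nu_j$. Since $\mu_j$ is at least the larger of them,
$$(\mu_j-\mu_{j-1})(1-\nu_j/\mu_j)\ge q_j.$$
Suppose $\mu_n\le1+\epsilon$. Then at most $2/\omega=o(n)$ increments $\mu_j-\mu_{j-1}$ exceed $\omega$. Summing over the remaining successes gives
$$(1-o(1))\frac{nL}s\le\int_1^{1+\epsilon}\Big(1-\frac1\mu\Big)d\mu+O(\omega)=\psi(\epsilon)+o(1).$$
This contradicts the bound on $s$. ∎

Together, the two theorems show that trying $T/n$ candidates for each column is asymptotically the best attack, over all matrices and all adaptive rules.

### 3.3 Non-Gaussian sketch

One product with a discrete sketch can reveal many of its columns. Selecting coordinates by their correlation with the sketch, as in [4], then breaks it quickly.

**Proposition 3.1.** *Suppose $S$ takes finitely many values, its entries have modulus $s^{-1/2}$, and $m\ge48s$. Then one fixed column and at most $32s$ adaptive downdates produce distortion at least $1$. This covers sign matrices and the SRFT.*

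*Proof.* Take a column $a$ with generic entries in $[1,2]$ on the first $48s$ rows, and zeros elsewhere. Then $Sa$ determines the first $48s$ columns of $S$. At least $16s$ of the corresponding entries $S(1,j)$ lie in one sector of angle $2\pi/3$. Keep this set $K$ of rows and delete the rest of the $48s$. The remaining column $a_K$ satisfies
$$\frac{\|Sa_K\|^2}{\|a_K\|^2}\ge\frac{(\sum_Ka_j)^2}{4s\sum_Ka_j^2}\ge\frac{|K|}{8s}\ge2.\qquad∎$$

## 4 AAA algorithm for rational approximation

### 4.1 A brief summary of sketched AAA

The input consists of distinct points $z_i$ and values $f_i$, $1\le i\le m$. Let $r_0$ be the mean of the $f_i$. Iteration $k$ adds to the support set $J$ an index $i\notin J$ maximizing $|f_i-r_{k-1}(z_i)|$, where a pole counts as infinite error.

The Loewner matrix $A^{(k)}\in\mathbb C^{m\times k}$ has entries $(f_i-f_j)/(z_i-z_j)$ for $i\notin J$, $j\in J$, and zero rows on $J$. Sketched AAA [17] computes a trailing unit right singular vector $w=w^{(k)}$ of $SA^{(k)}$ and sets
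$$r_k(z)=\sum_{j\in J}\frac{w_jf_j}{z-z_j}\Big/\sum_{j\in J}\frac{w_j}{z-z_j}.$$
Each iteration is an adaptive row downdate followed by an adaptive column update.

### 4.2 Gaussian sketch of size $2n$

After $n$ iterations, $\mathcal W_t$ can have dimension $2n$. For $s=2n$, the restriction of $S$ to it is then square and typically ill-conditioned. The restriction to the range of the Loewner matrix is much better.

**Theorem 4.1.** *Run $n$ iterations of sketched AAA on any data, with one Gaussian sketch of size $s=2n$. With failure probability at most $2e^{-n/4}$,*
$$\|A^{(k)}w^{(k)}\|\le29\,\sigma_{\min}(A^{(k)})\qquad\text{for all }k\le n.$$

*Proof.* Let $p=2n/3$. For $G\in\mathbb C^{s\times r}$ of full column rank, define
$$\Phi(G)=\mathbb E_y\big(1+y^*(G^*G)^{-1}y\big)^p,$$
where $y\in\mathbb C^r$ is standard Gaussian, and $\Phi=1$ when $r=0$. By interlacing, $\Phi(GQ)\le\Phi(G)$ whenever $Q$ has orthonormal columns.

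Append a standard Gaussian column $g$ to $G$ and a coordinate $y'$ to $y$. By the Schur complement formula, $q=y^*(G^*G)^{-1}y$ becomes
$$q+\frac{|y'-g^*G(G^*G)^{-1}y|^2}{\|g_\perp\|^2},$$
where $g_\perp$ is the component of $g$ orthogonal to $\operatorname{range}(G)$. Given $y$, the numerator is $1+q$ times a standard exponential variable. The denominator is an independent $\operatorname{Gamma}(\nu)$ variable, with $\nu=s-r$. Thus $1+q$ is divided by a $\operatorname{Beta}(\nu,1)$ variable, and
$$\mathbb E\,\Phi([G,g])=\frac\nu{\nu-p}\,\Phi(G).$$

By Lemma 2.1, each operation changes $G_t=ZU_t$ by appending at most one fresh Gaussian column and then restricting to a subspace. Both operations of iteration $k$ start with $r\le k-1$. So $\Phi(G_t)$ becomes a supermartingale when divided, at each of these operations, by $\nu/(\nu-p)$ with $\nu=2n-k+1$. The product of all these factors is
$$\prod_{\nu=n+1}^{2n}\Big(\frac\nu{\nu-p}\Big)^2\le\exp\Big(2\int_n^{2n}\log\frac\nu{\nu-p}\,d\nu\Big)=(27/4)^p.$$

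On the other hand, $\Phi(G)\ge\Gamma(p+1)\sigma_{\min}(G)^{-2p}$ and $\Gamma(p+1)\ge(p/e)^p$. If $\sigma_{\min}(SU_t)\le1/9$, it follows that $\Phi(G_t)\ge(27/e)^p$. By Ville's inequality, this ever happens with probability at most $(e/4)^p\le e^{-n/4}$.

By Lemma 2.1, the vectors $Zf$, padded with independent columns if necessary, form a $2n\times2n$ standard Gaussian matrix. Its norm bounds every $\|G_t\|$. A real $N\times N$ matrix with independent $N(0,1)$ entries has expected norm at most $2\sqrt N$ [6]. Splitting into real and imaginary parts, our matrix has expected norm at most $4\sqrt n$. By Gaussian concentration, its norm exceeds $4.5\sqrt n$ with probability at most $e^{-n/4}$.

Outside these two events, all singular values of every $SU_t$ lie in $[1/9,\,3.2]$. The argument of Corollary 3.1 finishes the proof. ∎

### 4.3 Non-Gaussian sketch

Proposition 3.1 needs a hostile user. We now show that AAA can carry out an attack by itself, on data fixed before $S$ is drawn. We consider two families of sketches.

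1. The columns of $S$ are independent draws from a finitely supported law on $\mathbb C^s\setminus\{0\}$ whose support spans $\mathbb C^s$. Examples are sign matrices, CountSketch and sparse sign matrices.
2. $S$ is an SRFT, $S(a,j)=s^{-1/2}d_je^{2\pi\mathrm i\,r_aj/m}$. The $d_j$ are independent random signs, the $r_a$ are distinct uniformly random frequencies, and $m$ is a power of two.

**Theorem 4.2.** *Fix $s\ge3$, $\delta\in(0,1)$ and either family. For all sufficiently large $m$ and every $\Gamma\ge1$, there are data $(z_i,f_i)_{i\le m}$ such that, with probability at least $1-\delta$ and however ties are broken,*
$$\|A^{(4)}w^{(4)}\|>\Gamma\,\sigma_{\min}(A^{(4)}).$$

In the construction, the pole of $r_2$ encodes part of the kernel of $S$. A sample point is placed at each possible position of this pole. Selecting it sends a pole of $r_3$ towards a point whose Loewner column is almost annihilated by $S$. We need one fact about graded matrices.

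**Lemma 4.1.** *Let $X_h\to X$, where $X$ has full column rank. Let $D=\operatorname{diag}(d_i)$ be positive with $d_1/d_i\to0$ for $i\ge2$. Scale a trailing right singular vector $w$ of $X_hD$ so that $w_1=1$. Then $(-d_iw_i/d_1)_{i\ge2}$ tends to the least-squares coefficients of the first column of $X$ on the other columns.*

*Proof.* The least singular value $\sigma$ is $O(d_1)$. For unit $w$ this gives $Dw=O(d_1)$, so $|w_1|\to1$. For $i\ge2$, row $i$ of the eigenvalue equation reads $X_h(:,i)^*X_h(Dw/d_1)=\sigma^2w_i/(d_1d_i)\to0$. In the limit these are the normal equations. ∎

*Proof of Theorem 4.2.*

**Step 1: a finite part of the sketch.** We find an index set $I$, partitioned into sets $Q$, $P_0$, $C_{a,l}$ and singletons $\{\lambda_{a,l}\}$, for $1\le a\le b$ and $l=0,1,2$. We call the $\lambda_{a,l}$ *leaders*. We also find unit vectors $v_{a,l}$ supported on $C_{a,l}$. The size of $I$ and the number of values of $S(:,I)$ will be bounded independently of $m$, and with probability at least $1-\delta$,
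$$S(:,Q)\text{ and }S(:,P_0)\text{ have rank }s,\quad\text{and for some }a,\ \ Sv_{a,0}=Sv_{a,1}=Sv_{a,2}=0.\tag{4}$$

For the first family, let each $v_{a,l}$ have the form $(e_i-e_{i'})/\sqrt2$, and take $|Q|$, $|P_0|$ and $b$ large.

For the SRFT, take powers of two $K$ and $K'\ge(2s+6b)K$. Identify the multiples of $m/K'$ with $\mathbb Z_{K'}$. Let $Q$ and $P_0$ be its first two runs of $s$ elements, and let the leaders be the next $3b$ elements. Let the $C_{a,l}$ be the next $3b$ residue classes modulo $K'/K$, with $v_{a,l}$ their normalized indicators.

The rank conditions hold, by Vandermonde's determinant, when the frequencies are distinct modulo $K'$. Also $Sv_{a,l}=0$ when the signs are constant on $C_{a,l}$ and no frequency is divisible by $K$. So (4) fails with probability at most $s/K+(1-8^{-K})^b+s^2/K'$. This is below $\delta$ when $K$, $b$ and $K'$ are chosen large in turn. The matrix $S(:,I)$ takes at most $(K')^s2^{K'}$ values.

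Fix a large $m$. Let $\mathcal S$ be the finite set of values of $S$ satisfying (4), and put $P=I\setminus Q$. We construct data on which every $S\in\mathcal S$ fails.

**Step 2: general position.** For $x$ supported on $Q$ and $c$ supported on $P$, put
$$\kappa=(Sc)^*Sx/\|Sc\|^2.$$
For an index $t$, let $\beta'Sx+\beta Sc$ be the projection of $Se_t$ onto $\operatorname{span}(Sx,Sc)$.

By (4), the pair $(Sx,Sc)$ ranges over all of $\mathbb C^s\times\mathbb C^s$, even with $c$ supported on $P_0$. Also $Se_t\ne0$ and $s\ge3$. Hence generic vectors $x$ on $Q$ and $c=c^0$ on $P_0$ make $Sx,Sc,Se_t$ independent and $\kappa,\beta,\beta'$ nonzero, for all $S\in\mathcal S$ and all $t$. Fix such $x$ and $c^0$, with distinct nonzero entries on $Q$ and $P_0$.

There are then $B\ge1$ and an open neighbourhood $\mathcal N$ of $c^0$ in $\mathbb C^P$ on which, for all $S\in\mathcal S$ and $t$,
$$|\kappa|,|\beta|,|\beta'|\in[1/B,B],\qquad\sigma_{\min}(S[x,c,e_t])\ge1/B,\qquad\|[x,c,e_t]\|\le B.\tag{5}$$

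**Step 3: geometry.** Let $\omega=e^{2\pi\mathrm i/3}$ and $0<\theta<1/2$. For $i\in P$, set
$$\zeta_i=1/c_i^0\ \text{ on }P_0,\qquad\zeta_{\lambda_{a,l}}=M^{2a}\omega^l,\qquad\zeta_i=(1-\theta)M^{2a}\omega^l\ \text{ on }C_{a,l},$$
and $c_i=1/\zeta_i$. For $M$ large, independently of $\theta$, two properties hold.

(A) The vector $c$ lies in $\mathcal N$. So does the vector $c^\lambda$ obtained by zeroing its entry at any leader $\lambda$.

(B) If $|\zeta^*|/M^{2a+1}\in[1/B,B]$, then every point of $\{0\}\cup\{\zeta_i\}$ nearest to $\zeta^*$ belongs to a leader $\lambda_{a,l}$.

Property (A) is clear. For (B), put $\rho=M^{2a}$ and $R=|\zeta^*|\ge10\rho$. Compare the gains $|\zeta^*|^2-|\zeta-\zeta^*|^2=2|\zeta|R\cos\vartheta-|\zeta|^2$, where $\vartheta$ is the angle between $\zeta$ and $\zeta^*$.

- Some leader at level $a$ has $\cos\vartheta\ge1/2$, hence gain at least $0.9\rho R$.
- The origin, $P_0$ and lower levels have $|\zeta|\le\rho/10$, hence gain at most $0.2\rho R$.
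- Higher levels have $|\zeta|>2R$, hence negative gain.
- A point of $C_{a,l}$ has gain below $\rho R/2$ if $\cos\vartheta<1/4$. Otherwise its gain is smaller than that of its leader.

Put $\alpha_-=M^3/B$, $\alpha_+=BM^{2b+1}$, $\Lambda=4\Gamma\alpha_+$ and $\eta=\alpha_-/(4B^2)$. Define $\phi_i=\Lambda(\zeta_i-\zeta_{\lambda_{a,l}})v_{a,l}(i)$ on $C_{a,l}$, and $\phi_i=0$ on the rest of $P$.

For a leader $\lambda$, let $y_\lambda$ have entries $\phi_i/(\zeta_i-\zeta_\lambda)$ on $P\setminus\{\lambda\}$, and zeros elsewhere. As $\theta\to0$, we have $y_{\lambda_{a,l}}\to\Lambda v_{a,l}$. Fix $\theta$ so small that the following holds.

(C) Every leader $\lambda=\lambda_{a,l}$ has $\|y_\lambda\|>0.9\Lambda$. Moreover $\|Sy_\lambda\|<\eta$ whenever $S\in\mathcal S$ and $Sv_{a,l}=0$.

**Step 4: $\kappa$ determines the kernel.** Keep the $\phi_i$ fixed. Properties (A)–(C) survive small perturbations of the $\zeta_i$, using compactness of the annuli in (B). Choose a generic perturbation. Then the $\zeta_i$ are distinct, and $S,S'\in\mathcal S$ give the same $\kappa$ only if they do so identically in $c\in\mathbb C^P$.

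In that case, put $Y=S(:,P)$ and $u=Y^*Sx\ne0$, and define $Y',u'$ likewise. Treating $c$ and $\bar c$ as independent variables gives
$$(d^*u)(d^*Y'^*Y'c)=(d^*u')(d^*Y^*Yc)\qquad\text{for all }c,d.$$
Hence $Yc=0$ if and only if $Y'c=0$.

So for each attained value $\kappa$, we can choose one level $a(\kappa)$ that satisfies (4) for all $S\in\mathcal S$ giving this value. Put $\alpha=\alpha(\kappa)=M^{2a(\kappa)+1}/\kappa$. Then $\alpha_-\le|\alpha|\le\alpha_+$.

**Step 5: the data.** For small $h>0$, use the following points and values. There are enough indices because $m$ is large.

| index | $z_i$ | $f_i$ |
|---|---|---|
| one index, written $+$ | $1$ | $1$ |
| one index, written $-$ | $0$ | $-1$ |
| $i\in Q$ | $1-h^3/x_i$ | $0$ |
| $i\in P$ | $h^4\zeta_i$ | $h^3\phi_i$ |
| a pair for each value $\kappa$ | $-h\kappa$ and $-h\kappa+h^3$ | $0$ and $\alpha(\kappa)h^2$ |
| remaining indices | $2,3,\dots$ | $0$ |

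Fix $S\in\mathcal S$, with its $\kappa$ and $\alpha$, and let $h\to0$.

*Iterations 1 and 2.* All values other than $\pm1$ tend to zero, as does the mean. So the indices $+$ and $-$ are selected first. Their Loewner columns are $h^{-3}(x+o(1))$ and $h^{-4}(c+o(1))$. With $w_+=1$, Lemma 4.1 gives $w_-=-h\kappa(1+o(1))$, and
$$r_2(z)=\frac{z-w_-(z-1)}{z+w_-(z-1)}.$$
On the pair belonging to $\kappa'$, this tends to $(\kappa'+\kappa)/(\kappa'-\kappa)$, which is infinite exactly when $\kappa'=\kappa$. At all other points it tends to $\pm1$. The third support index $j$ therefore lies in the pair for $\kappa$. Let $t$ be its partner.

*Iteration 3.* Column $j$ is $h^{-1}(\alpha e_t+o(1))$. With $w_j=1$, Lemma 4.1 gives
$$w_+=-h^2\alpha\beta'(1+o(1)),\qquad w_-=-h^3\alpha\beta(1+o(1)).$$
On $Q$, the term $w_+/(z-1)$ has order $h^{-1}$ and dominates, so the error tends to $1$. On the pairs and the remaining indices, the term $1/(z-z_j)$ dominates, so the error tends to $0$. For $i\in P$,
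$$r_3(z_i)\to\frac{\alpha\beta/\zeta_i}{1/\kappa-\alpha\beta/\zeta_i}=\frac{\zeta^*}{\zeta_i-\zeta^*},\qquad\zeta^*=\alpha\beta\kappa=\beta M^{2a(\kappa)+1}.$$
By (B), the largest limiting error exceeds $1$ and is attained only at leaders of level $a(\kappa)$. The fourth support index $\lambda$ is one of these, so $\|Sy_\lambda\|<\eta$ by (C).

*Iteration 4.* Column $\lambda$ is $h^{-1}(y_\lambda+o(1))$. For $w=w^{(4)}$, write
$$hA^{(4)}w=X_hu+w_\lambda(y_\lambda+o(1)),\qquad X_h\to[x,c^\lambda,e_t],\qquad u=(h^{-2}w_+,\,h^{-3}w_-,\,\alpha w_j)^T.$$
Comparing $w$ with the coordinate vector at $\lambda$ gives $h\|SA^{(4)}w\|<\eta$ for small $h$. Hence $\|SX_hu\|<2\eta$, and by (5),
$$\|u\|\le2B\eta+o(1)=\alpha_-/(2B)+o(1).$$
It follows that $w_\pm\to0$ and $|w_j|\le1/2+o(1)$, so $|w_\lambda|\ge\sqrt3/2-o(1)$. Therefore
$$h\|A^{(4)}w\|\ge\tfrac{\sqrt3}2\cdot0.9\Lambda-\tfrac12\alpha_--o(1)>\Lambda/2=2\Gamma\alpha_+.$$
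Column $j$ shows that $h\,\sigma_{\min}(A^{(4)})\le\alpha_++o(1)<2\alpha_+$. Since $\mathcal S$ is finite, one small $h$ works for all $S\in\mathcal S$. ∎

**Remark 4.1.** The failure is caused by reuse. A sign matrix redrawn at iteration 4 gives a constant-factor residual with failure probability $e^{-\Omega(s)}$, whatever $m$ is. Our data need an enormous $m$ and exact arithmetic. They rule out a guarantee uniform in $m$, but do not suggest that failure is likely in experiments such as those of [17].

### 4.4 Complexity

A dense Gaussian sketch is slow to apply. It is enough to use it as a second stage.

**Corollary 4.1.** *Let $S=S_2S_1$, where $S_1$ is a subsampled Hadamard transform with random column signs and $O(n\log^5m)$ rows, and $S_2$ is an independent Gaussian sketch with $O(n)$ rows. For suitable constants, all $n$ iterations of sketched AAA satisfy $\|A^{(k)}w^{(k)}\|\le C\sigma_{\min}(A^{(k)})$, with failure probability $O(m^{-1}+e^{-n})$. The sketches and SVDs cost $O(mn\log m+n^4)$ operations in total.*

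*Proof.* Pad with zero rows so that $m$ is a power of two. By [15] and [10, Theorem 12.31], $O(\log(Nm)\log^4m)$ rows suffice for $S_1$ to preserve the squared norms of $N$ fixed real vectors within $1\pm1/4$, with failure probability $O(1/m)$.

There are at most $(m+1)^n$ support sets. For each one, take a $1/8$-net of the unit sphere in the real span of the real and imaginary parts of its Loewner columns. Then $N\le(m+1)^n17^{2n}$, and $S_1$ has distortion at most $1/3$ on every possible Loewner range.

Given $S_1$, the matrix $S_2$ is applied to at most $2n$ adaptively chosen vectors. By the induction in Lemma 2.1, its restriction to their span is a set of columns of a Gaussian sketch with $2n$ columns. With $O(n)$ rows, this has distortion at most $1/2$ with failure probability $O(e^{-n})$.

Each of the $2n$ products costs $O(m\log m+n^2\log^5m)$, and the SVDs cost $O(n^4)$ in total. Finally, $n^3\log^5m\le n^4+n\log^{15}m=O(n^4+mn)$. ∎
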